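# ON GEOMETRICAL CONVERGENCE OF SPATIAL BIRTH-AND-DEATH PROCESSES: A CORRECTION AND A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Møller's (1989) theorem on geometrical convergence of spatial birth-and-death processes is shown to be false as stated in the non-truncated case. It becomes true under one further condition on the dominating rates, which is implicit in the original proof and cannot be weakened. A short elementary proof of the corrected theorem is given, together with a bound, not always geometrical, which holds under the original assumptions alone.

*Key words and phrases:* Coupling, geometrical convergence, occupation times, simple birth-and-death processes, spatial birth-and-death processes.

## 1. Introduction

A spatial birth-and-death process is a Markov jump process on finite configurations whose size changes by one at each jump. Preston (1977) showed that the size is dominated by a simple birth-and-death process on the non-negative integers. Theorem 3.1 of Møller (1989) asserts that, under Preston's conditions for convergence and a summability condition on the initial distributions, the spatial process forgets its initial distribution geometrically fast. The hard core case is due to Lotwick and Silverman (1981). For processes with moving points, see Lavancier and Le Guével (2020) and Lavancier, Le Guével and Manent (2022).

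The theorem cannot be proved as printed: the simple process with birth rates $1/n$ and death rates $2/n$ is a counterexample. The original proof takes exponential ergodicity of the dominating process to follow from Preston's conditions, and it does not. We keep all of Møller's hypotheses and conclusions and, in the non-truncated case only, add a condition (E). It holds whenever the original proof is valid, and it is the weakest condition on the dominating rates that makes the theorem true.

Møller waits until two independent simple processes are at zero together. He finds all moments of this time from the Karlin–McGregor spectral representation and then estimates them. Here both spatial processes are placed under one simple process. A single occupation time identity then bounds its passage time to zero from every state and produces Møller's summability condition. No spectral theory, drift function or general theorem on geometric ergodicity is needed, and the absorbing and reflecting cases are treated together.

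The tools are classical. The coupling is Preston's, with two spatial processes instead of one. Letting processes meet when a dominating process reaches its lowest state is the idea of Lund, Meyn and Tweedie (1996); see also Kendall and Møller (2000) and Sarantsev (2015, Theorem 5.2). The identity is a form of the residual lifetime formula of renewal theory. I know of no earlier correction or shorter proof of Møller's theorem.

Section 2 fixes the notation. Section 3 contains the results, the counterexample and the proofs.

## 2. Short review of spatial birth-and-death processes

Let $(\Omega,\mathscr F)$ be the disjoint union of measurable spaces $\Omega_n$, $n\ge0$, where $\Omega_0=\{0\}$, and write $|x|=n$ for $x\in\Omega_n$. From $x\in\Omega_n$ the process $X$ has a birth at rate $\beta(x)$ and a death at rate $\delta(x)$. The new state is drawn from a probability kernel $K_\beta(x,\cdot)$ on $\Omega_{n+1}$ or $K_\delta(x,\cdot)$ on $\Omega_{n-1}$, respectively. The rates are finite and measurable, and $\delta(0)=0$. We write $Q_t$ for the transition kernel and $\gamma Q_t$ for the law of $X(t)$ when $X(0)$ has law $\gamma$. Put $\|\gamma-\kappa\|=\sup_{F\in\mathscr F}|\gamma(F)-\kappa(F)|$.

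It is assumed throughout that the dominating rates satisfy

$$\beta_n=\sup_{x\in\Omega_n}\beta(x)<\infty\quad(n\ge0),\qquad \delta_n=\inf_{x\in\Omega_n}\delta(x)>0\quad(n\ge1). \tag{2.1}$$

Set $\delta_0=0$. When $\beta_n>0$ for all $n\ge1$, define

$$\mu_n=\frac{\beta_1\cdots\beta_{n-1}}{\delta_1\cdots\delta_n},\qquad s_n=\sum_{j=1}^n\frac1{\mu_j\delta_j},\qquad n\ge1, \tag{2.2}$$

so that $\mu_1=1/\delta_1$, and set $s_0=0$. Preston's conditions, which are (2.9) and (2.10) in Møller (1989), require one of the following:

$$\text{there is } n_0\ge0 \text{ such that } \beta_n=0 \text{ for all } n>n_0; \tag{2.3}$$

$$\beta_n>0 \text{ for all } n\ge1,\qquad \sum_{n\ge1}\mu_n<\infty,\qquad s_n\to\infty. \tag{2.4}$$

We call (2.3) the truncated case. Both conditions allow $\beta_0=0$.

**THEOREM 2.1** (Preston (1977)). *Under (2.3) or (2.4) there is a unique invariant probability measure $\nu$, and $Q_t(x,F)\to\nu(F)$ for all $x\in\Omega$ and $F\in\mathscr F$.*

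This theorem is used only for Corollary 3.1.

The *simple process* $N$ jumps from $n$ to $n+1$ at rate $\beta_n$ and to $n-1$ at rate $\delta_n$. It is itself a spatial process, with $\Omega_n=\{n\}$. Let $P_m$ and $E_m$ refer to $N(0)=m$, and put

$$q_t(m,n)=P_m(N(t)=n),\qquad \tau=\inf\{t\ge0:N(t)=0\},\qquad H_m(t)=P_m(\tau>t).$$

Two elementary facts about $N$ will be needed.

(i) Under (2.3), $N$ stays in a finite set. Under (2.4), its jump chain started at $m$ reaches $k>m$ before $0$ with the gambler's ruin probability $s_m/s_k$, which tends to $0$ as $k\to\infty$. In both cases $N$ reaches $0$ from any state in finitely many jumps, and hence does not explode.

(ii) Under $P_m$, jumps from $0$ to $1$ occur at time $u$ at mean rate $\beta_0q_u(m,0)$. Splitting at the last such jump before $t$ gives, for $f\ge0$ with $f(0)=0$,

$$E_mf(N(t))=E_m[f(N(t));\tau>t]+\beta_0\int_0^t q_u(m,0)\,E_1[f(N(t-u));\tau>t-u]\,du. \tag{2.5}$$

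## 3. On the rate of convergence to equilibrium

Under (2.4), define for a probability measure $\gamma$ on $\Omega$ and for $t\ge0$

$$A(\gamma)=\sum_{n\ge1}\frac{\gamma(\Omega_n)}{\sqrt{\mu_n}},\qquad R(t)=\int_t^\infty H_1(u)\,du.$$

Møller's condition on an initial distribution is exactly $A(\gamma)<\infty$. The additional condition concerns only the sequences $(\beta_n)$ and $(\delta_n)$:

$$\Delta(t):=q_t(0,0)-q_t(1,0)=O(e^{-at})\quad\text{for some } a>0. \tag{E}$$

Its explicit form, proved in Proposition 3.1, is $\sup_n s_n\sum_{k\ge n}\mu_k<\infty$.

**THEOREM 3.1.** (a) *Suppose (2.3) holds. There are $c>0$ and $0<r<1$ such that*

$$\|\gamma Q_t-\kappa Q_t\|\le cr^t,\qquad t\ge0, \tag{3.1}$$

*for all probability measures $\gamma,\kappa$ carried by $\Omega_0\cup\dots\cup\Omega_{n_0}$.*

(b) *Suppose (2.4) holds, and let $\gamma,\kappa$ be probability measures with $A(\gamma),A(\kappa)<\infty$. Then $R(t)\to0$ and*

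$$\|\gamma Q_t-\kappa Q_t\|\le\big(A(\gamma)+A(\kappa)\big)\sqrt{R(t)}. \tag{3.2}$$

*If (E) also holds, then (3.1) holds for some $c>0$ and $0<r<1$, with $r$ independent of $\gamma$ and $\kappa$.*

**COROLLARY 3.1.** *Under (2.3), $\|\gamma Q_t-\nu\|$ tends to zero geometrically, uniformly over $\gamma$ carried by $\Omega_0\cup\dots\cup\Omega_{n_0}$. Under (2.4), if $A(\gamma)<\infty$, then*

$$\|\gamma Q_t-\nu\|\le A(\gamma)\sqrt{R(t)}+\beta_0R(t),$$

*and this bound tends to zero geometrically when (E) holds.*

PROOF OF COROLLARY 3.1. We use the theorem and the lemmas proved below. Under (2.3), the process started at $0$ never exceeds size $n_0+1$, so $\nu$ is carried by $\{|x|\le n_0+1\}$. Apply (a) with $\kappa=\nu$ and $n_0+1$ in place of $n_0$.

Under (2.4), fix $t$ and put $f(n)=H_n(t)$. Then $f(0)=0$, and $f$ is non-decreasing because a path from $n+1$ to $0$ passes through $n$. Theorem 2.1, the domination in Lemma 3.1, (2.5) with $m=0$, and Lemma 3.2 give

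$$\sum_n\nu(\Omega_n)H_n(t)\le\sup_uE_0f(N(u))\le\beta_0E_1\int_0^\tau f(N(u))\,du=\beta_0R(t).$$

Now take $\kappa=\nu$ in (3.3) and use (3.6) and (3.7). □

*Remarks.* (i) Condition (E) is the least that can be added. It is the conclusion (3.1) for the simple process, the initial states $0$ and $1$, and the single set $F=\{0\}$. Hence, for given sequences satisfying (2.4), Møller's assertion is true for all processes with these dominating rates if and only if (E) holds.

(ii) Condition (E) does not follow from (2.4). Take the simple process with

$$\beta_n=1/n,\qquad \delta_n=2/n,\qquad n\ge1.$$

Then $\mu_n=n2^{-n}$ and $s_n=2^n-1$, so (2.4) holds, and $A$ is finite for point masses. From $1$ the process climbs directly to $n$ with probability $3^{1-n}$. It then stays there longer than $n^2$ with probability $e^{-3n}$. Thus

$$H_1(n^2)\ge3^{1-n}e^{-3n},$$

and $H_1$ does not decay exponentially. If $\beta_0=0$, then $\Delta=H_1$, so (E) and (3.1) fail. By Lemma 3.3 they also fail for every $\beta_0>0$. This disproves Theorem 3.1 of Møller (1989) as printed.

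The example also satisfies $\sum\sqrt{\mu_n}<\infty$ and $\beta_n\le\delta_{n+1}$, so it disproves the non-truncated part of his Corollary 3.1 too. Under (E), our corollary needs neither of these two conditions.

(iii) The error enters through Møller's spectral gap statements (3.16)–(3.17) and their consequence, his (3.10), which says that the transition probabilities of $N$ converge exponentially fast. When true, they imply (E). This is immediate for $\beta_0>0$, and for $\beta_0=0$ it follows from $\Delta(t)=\delta_1\int_t^\infty q_u(1,1)\,du$. So Theorem 3.1 covers every case in which the original proof is valid.

We turn to the proof of Theorem 3.1.

**LEMMA 3.1.** *Assume (2.3) or (2.4). Copies $X,Y$ of the spatial process with any initial laws $\gamma,\kappa$ can be coupled with a simple process $N$ so that $\max(|X(t)|,|Y(t)|)\le N(t)$ for all $t$, with equality at $t=0$. Moreover,*

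$$\|\gamma Q_t-\kappa Q_t\|\le\sum_{n\ge1}\big(\gamma(\Omega_n)+\kappa(\Omega_n)\big)H_n(t). \tag{3.3}$$

PROOF. In a state $(x,y,n)$ with $|x|,|y|\le n$, call a spatial coordinate $z$ *tight* if $|z|=n$. The transitions are as follows.

- At rate $\beta_n$, $n$ increases by one, and each tight coordinate $z$ independently has a birth with probability $\beta(z)/\beta_n$.
- At rate $\delta_n$, $n$ decreases by one, and each tight coordinate has a death.
- On its own, a tight coordinate $z$ has deaths at rate $\delta(z)-\delta_n$. A coordinate $z$ which is not tight has, on its own, births at rate $\beta(z)$ and deaths at rate $\delta(z)$.

New configurations are drawn independently from $K_\beta$ and $K_\delta$. These moves preserve $|x|,|y|\le n$. Each of the three coordinates jumps with its prescribed rates and kernels whatever the other two are, so it has the prescribed law. There is no explosion: $N$ does not explode, births have bounded rate while $N$ is bounded, and the number of deaths is at most the initial size plus the number of births.

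At time $\tau$ we have $X=Y=0$. By the strong Markov property,

$$P(X(t)\in F,\ \tau\le t)=E[Q_{t-\tau}(0,F);\tau\le t]=P(Y(t)\in F,\ \tau\le t).$$

Hence $\|\gamma Q_t-\kappa Q_t\|\le P(\tau>t)=\sum_{n\ge1}P(N(0)=n)H_n(t)$. Finally, $P(N(0)=n)\le\gamma(\Omega_n)+\kappa(\Omega_n)$. □

**LEMMA 3.2.** *Assume (2.4). Under $P_1$, the mean time spent at $n\ge1$ before $\tau$ is $\mu_n$, and*

$$\sum_{n\ge1}\mu_nH_n(t)=R(t). \tag{3.4}$$

*In particular $R(0)=\sum\mu_n<\infty$, so $R(t)\to0$.*

PROOF. Call the mean time $g_n$. A path from $1$, stopped at $0$, jumps once from $1$ to $0$. For $n\ge1$ it jumps as often from $n+1$ to $n$ as from $n$ to $n+1$. Taking means gives $\delta_1g_1=1$ and $\delta_{n+1}g_{n+1}=\beta_ng_n$, so $g_n=\mu_n$. By the Markov property at time $u$,

$$R(t)=\int_0^\infty P_1(\tau>u+t)\,du=\sum_{n\ge1}\int_0^\infty P_1(N(u)=n,\ \tau>u)\,H_n(t)\,du=\sum_{n\ge1}\mu_nH_n(t).\qquad\square$$

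The next lemma is an instance of a classical equivalence (see Tweedie (1981)). Here it has a direct proof.

**LEMMA 3.3.** *Assume (2.4). Then (E) holds if and only if $E_1e^{\lambda\tau}<\infty$ for some $\lambda>0$.*

PROOF. Take $f(n)=1\{n\ge1\}$ in (2.5), and subtract the case $m=0$ from the case $m=1$. This gives

$$H_1(t)=\Delta(t)+\beta_0\int_0^t\Delta(u)H_1(t-u)\,du. \tag{3.5}$$

The domination in Lemma 3.1, for the simple process with $X(0)=0$ and $Y(0)=1$, shows that $\Delta\ge0$. So $0\le\Delta\le H_1$, which proves the "if" part.

Conversely, put $D(\lambda)=\int_0^\infty e^{\lambda t}\Delta(t)\,dt$. Integrating (3.5) gives $R(0)=D(0)(1+\beta_0R(0))$, so $\beta_0D(0)<1$. By (E) and dominated convergence, there is $\lambda>0$ with $D(\lambda)<\infty$ and $\beta_0D(\lambda)<1$. By (3.5), the finite integral $I_T=\int_0^Te^{\lambda t}H_1(t)\,dt$ satisfies

$$I_T\le D(\lambda)+\beta_0D(\lambda)I_T.$$

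Thus $I_T$ is bounded in $T$, and $E_1e^{\lambda\tau}=1+\lambda I_\infty<\infty$. □

PROOF OF THEOREM 3.1. (a) The simple process cannot leave $\{0,\dots,n_0+1\}$. Since the death rates are positive, there is $0<r<1$ with $H_n(1)\le r$ on this finite set. The Markov property gives $H_n(t)\le r^{t-1}$ there, and (3.3) gives (3.1) with $c=2/r$.

(b) Since $H_n(t)\le1$, (3.4) gives

$$H_n(t)\le\sqrt{H_n(t)}\le\sqrt{R(t)/\mu_n}. \tag{3.6}$$

Inserting this in (3.3) proves (3.2). Under (E), Lemma 3.3 and Markov's inequality give

$$R(t)\le\lambda^{-1}e^{-\lambda t}E_1e^{\lambda\tau}, \tag{3.7}$$

so (3.1) holds with $r=e^{-\lambda/2}$. □

The proof of the theorem is complete. As a supplement, we show how to check (E) from the rates. The condition below is the criterion of Miclo (1999) and Chen (2000, 2001) for exponential ergodicity of a simple process. The square root test function is adapted from Chen, and a moment argument of this kind was used for diffusions by Loukianova, Loukianov and Song (2009).

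**PROPOSITION 3.1.** *Assume (2.4), and put $M_n=\sum_{k\ge n}\mu_k$. Then (E) holds if and only if $B:=\sup_{n\ge1}s_nM_n<\infty$.*

PROOF. Let $g(m,n)$ be the mean time spent at $n$ before $\tau$ under $P_m$, so that $g(m,0)=0$. Counting jumps as in Lemma 3.2 gives

$$\delta_ng(m,n)=\beta_{n-1}g(m,n-1)+1\{n\le m\},\qquad m,n\ge1,$$

whence $g(m,n)=\mu_ns_{\min(m,n)}$. For $f\ge0$ on $\{1,2,\dots\}$ put

$$Gf(m)=\sum_{n\ge1}g(m,n)f(n)=\sum_{j=1}^m(s_j-s_{j-1})\sum_{n\ge j}\mu_nf(n).$$

Since $\tau^k/k!$ is the volume of $\{0<t_1<\dots<t_k<\tau\}$, the Markov property gives Kac's formula $E_1\tau^k/k!=(G^k\mathbf 1)(1)$.

Suppose $B<\infty$, and let $f(n)=M_n^{-1/2}$. Using $(v-u)/\sqrt v\le2(\sqrt v-\sqrt u)$ for $0\le u<v$ and telescoping twice, we get

$$\sum_{n\ge j}\mu_nf(n)\le2\sqrt{M_j}\le2\sqrt{B/s_j},\qquad Gf(m)\le4\sqrt{Bs_m}\le4Bf(m).$$

As $\mathbf 1\le f/f(1)$, it follows that $E_1\tau^k/k!\le(4B)^k$. So $E_1e^{\lambda\tau}<\infty$ for $\lambda<1/(4B)$.

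Conversely, let $h$ be the indicator of $\{n,n+1,\dots\}$. Then $Gh\ge s_nM_nh$ and $Gh(1)=M_n$, so $(G^{k+1}\mathbf 1)(1)\ge(s_nM_n)^kM_n$. Hence $E_1e^{\lambda\tau}<\infty$ with $\lambda>0$ forces $s_nM_n<1/\lambda$ for every $n$. Lemma 3.3 completes both directions. □
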